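# A Short Proof of the Convergence Rates Theorem for the Non-Stationary Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the non-stationary Augmented Lagrangian Method for a bounded linear equation in Hilbert spaces. The exact data are attainable, and the penalty is proper, convex, lower semi-continuous and satisfies a weak compactness condition. Let the noise level $\delta$ tend to zero and the sum $t$ of the step sizes up to the stopping index tend to infinity. Frick and Scherzer showed that the source condition together with $\delta t=\mathcal O(1)$ holds if and only if the residuals are $\mathcal O(1/t)$ and the multipliers are bounded. In this case the Bregman error is $\mathcal O(1/t)$.

We give a short, self-contained proof that needs neither convex duality nor the theory of the proximal point method. It rests on two norm estimates for the multipliers. The same estimates give the convergence theorem for $\delta^2t\to0$ without a source condition. One further summation recovers the explicit error bounds of Frick and Scherzer, with a misprint corrected.

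## 1. Introduction

Let $K:H_1\to H_2$ be a bounded linear operator between Hilbert spaces and let $J$ be a convex functional on $H_1$. The task is to approximate a solution of

$$J(u)\to\min\qquad\text{subject to}\qquad Ku=g \tag{1}$$

when only data $g^\delta$ with $\|g^\delta-g\|\le\delta$ are available. The *Augmented Lagrangian Method* (ALM) of Hestenes [11] and Powell [13], known in imaging as Bregman iteration [12], proceeds as follows.

**Algorithm 1.1 (ALM).** Fix $p_0\in H_2$ and step sizes $\tau_n>0$. For $n=1,2,\dots$ choose

$$u_n\in\operatorname*{argmin}_{u\in H_1}\Big(\frac{\tau_n}{2}\|Ku-g^\delta\|^2+J(u)-\langle p_{n-1},Ku-g^\delta\rangle\Big),\qquad p_n=p_{n-1}+\tau_n(g^\delta-Ku_n).$$

We write $t_n=\tau_1+\dots+\tau_n$.

Error estimates for constant step sizes are due to Burger, Resmerita and He [4]. Frick and Scherzer [8] treated arbitrary step sizes. Their main result [8, Thm. 6.3] characterizes the source condition through the behaviour of residuals and multipliers. It is accompanied by a convergence theorem [8, Thm. 5.3] and by explicit error bounds [8, Thm. 6.2].

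Their proof first identifies the multipliers, following Rockafellar [15], with the proximal point iterates for the dual functional

$$G(p,g)=J^*(K^*p)-\langle p,g\rangle=\sup_{w\in H_1}\big(\langle p,Kw-g\rangle-J(w)\big). \tag{2}$$

It then quotes Güler's energy inequality [10, Lem. 2.2]. Finally it returns to the primal variables by means of the Karush-Kuhn-Tucker conditions, approximate minimizers of $G$ and the closedness of $\partial G$. The subsequent papers [6, 7] also build on the dual functional and Güler's inequality. For the proximal point method itself, the sharp residual bound is proved in [9], and a short proof by a potential function was recently given in [1].

We show that this passage through the dual problem can be omitted. Whenever $K^*q\in\partial J(v)$, the iterates satisfy

$$\boxed{\;t_n\|Ku_n-g^\delta\|\le\|p_n-p_0\|\qquad\text{and}\qquad\|p_n-q\|\le\|p_0-q\|+t_n\|Kv-g^\delta\|.\;} \tag{3}$$

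The first estimate is obtained by multiplying out the square of $p_n-p_0$, and the second from the Cauchy-Schwarz inequality. Neither contains values of $J$ or $G$, and the two combine by the triangle inequality. Taking for $v$ a solution that satisfies the source condition gives the rates. Taking a Tikhonov minimizer gives convergence. The functional $G$ appears only because one assertion of the main theorem mentions it.

As statements about proximal iterations, the estimates (3) are known. The first is a special case of Güler's inequality and appears as [8, (48)], where it serves only for the converse implication. The second is the classical nonexpansiveness estimate for resolvents. We derive both by adding subgradient inequalities along a cycle, which is Rockafellar's cyclic monotonicity [14]. Related estimates for continuous flows go back to H. Brézis [3]. The comparison of an orbit with a single resolvent step is familiar from the nonlinear interpolation theory of D. Brézis [2]; a discrete version for constant steps and Lipschitz functions is [5, Lem. C.1]. Our contribution is the direct derivation of the first estimate and the observation that (3) suffices for both the convergence theorem and the rates theorem.

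Sections 2 and 3 contain definitions and two routine lemmas, and Section 4 proves (3). Convergence is treated in Section 5. The main theorem is proved in Section 6, independently of Section 5. No result of the papers cited above is used in the proofs. The evolution equations of [8, Sec. 7] are not considered here.

## 2. Basic Definitions

The following hypotheses, which are those of [8], are in force throughout.

**Assumption 2.1.**

(i) $H_1$ and $H_2$ are real Hilbert spaces, and $K:H_1\to H_2$ is linear and bounded.

(ii) $J:H_1\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semi-continuous, with domain $D(J)$.

(iii) For every $c\in\mathbb R$, each sequence in $\Lambda(c)=\{u:\|Ku\|^2+J(u)\le c\}$ has a weakly convergent subsequence.

(iv) $g$ is *attainable*, that is, $Kw=g$ for some $w\in D(J)$.

A solution of (1) is called a *$J$-minimizing solution*. For $\xi\in\partial J(v)$ the *Bregman distance* is

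$$D_J^\xi(w,v)=J(w)-J(v)-\langle\xi,w-v\rangle\ge0.$$

**Definition 2.2.** We call $(v,q)\in D(J)\times H_2$ a *source pair* if $K^*q\in\partial J(v)$, that is, if

$$J(w)\ge J(v)+\langle q,Kw-Kv\rangle\qquad\text{for all }w\in H_1. \tag{4}$$

A $J$-minimizing solution $u^\dagger$ satisfies the *source condition* with *source element* $p^\dagger$ if $(u^\dagger,p^\dagger)$ is a source pair.

In the asymptotic statements, $\{g_k\}$ is a sequence of data with $\delta_k:=\|g_k-g\|\to0$. The initial multiplier $p_0$ and the step sizes do not depend on $k$. The ALM is run with data $g_k$ and stopped at an arbitrary index $n_k\ge1$, for instance one given by a parameter choice rule $\Gamma(\delta_k,g_k)$. We denote the stopped iterates by $(U_k,P_k)$ and put $T_k=t_{n_k}$.

## 3. Well-posedness and Limits of Source Pairs

The two lemmas of this section are standard applications of weak compactness. We prove them for completeness.

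**Lemma 3.1.** *For $\tau>0$ and $f\in H_2$, the functional $I(u)=J(u)+\frac\tau2\|Ku-f\|^2$ has a minimizer. Every minimizer $v$ forms a source pair with $q=\tau(f-Kv)$. In particular, the ALM is well defined, and $(u_n,p_n)$ is a source pair for all $n\ge1$.*

*Proof.* Fix $z\in D(J)$ and $\lambda=\min\{1/2,\tau/8\}$. For $w=(1-\lambda)z+\lambda u$ we have

$$\|Kw\|^2\le2\|Kz\|^2+4\|f\|^2+4\lambda^2\|Ku-f\|^2 .$$

By convexity, $J(w)+\|Kw\|^2\le\lambda I(u)+C$ with $C$ independent of $u$. The sets $\Lambda(c)$ are bounded, so the sub-level sets of $I$ are bounded as well. Being proper, convex and lower semi-continuous, $I$ attains its minimum.

If $v$ is a minimizer and $w\in D(J)$, then $I(v+\theta(w-v))-I(v)\ge0$ for $0<\theta\le1$. Using the convexity of $J$, dividing by $\theta$ and letting $\theta\to0$ gives (4) with $q=\tau(f-Kv)$.

Up to an additive constant, the $n$-th step of the ALM minimizes $I$ with $\tau=\tau_n$ and $f=g^\delta+p_{n-1}/\tau_n$. In this case $q=p_n$. ∎

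**Lemma 3.2.** *Let $(v_k,q_k)$ be source pairs with $Kv_k\to g$ and $\langle q_k,Kv_k-g\rangle\to0$. Then $\{v_k\}$ lies in some $\Lambda(c)$, and each of its weak cluster points is a $J$-minimizing solution. Moreover, for every $J$-minimizing solution $u^\dagger$,*

$$J(v_k)\to J(u^\dagger)\qquad\text{and}\qquad D_J^{K^*q_k}(u^\dagger,v_k)\to0 .$$

*Proof.* For every $w\in D(J)$ with $Kw=g$,

$$0\le D_J^{K^*q_k}(w,v_k)=J(w)-J(v_k)+\langle q_k,Kv_k-g\rangle. \tag{5}$$

Hence $\limsup J(v_k)\le J(w)$, and $\{v_k\}$ lies in some $\Lambda(c)$.

Suppose that $v_k\rightharpoonup\hat u$ along a subsequence. Then $K\hat u=g$, and along this subsequence

$$J(\hat u)\le\liminf J(v_k)\le\limsup J(v_k)\le J(w).$$

So $\hat u$ is $J$-minimizing, and $w=u^\dagger$ shows that $J(v_k)\to J(u^\dagger)$ along the subsequence. Every subsequence has a weakly convergent subsequence, so the whole sequence $J(v_k)$ tends to $J(u^\dagger)$. The last assertion follows from (5). ∎

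## 4. Two Estimates for the Dual Variables

In this section the data $g^\delta$ are fixed. We put $r_n=g^\delta-Ku_n$, so that $p_n=p_{n-1}+\tau_nr_n$. The first step is to add the inequalities (4) along the cycle $v,u_i,u_{i+1},\dots,u_n,v$.

**Lemma 4.1.** *Let $(v,q)$ be a source pair and $s=g^\delta-Kv$. Then, for $1\le i\le n$,*

$$\sum_{j=i+1}^n\tau_j\|r_j\|^2\le\langle r_i,q-p_i\rangle+\langle s,p_n-q\rangle. \tag{6}$$

*Proof.* By (4),

$$\begin{aligned}
J(u_i)-J(v)&\ge\langle q,s-r_i\rangle,\\
J(u_j)-J(u_{j-1})&\ge\langle p_{j-1},r_{j-1}-r_j\rangle=\langle p_{j-1},r_{j-1}\rangle-\langle p_j,r_j\rangle+\tau_j\|r_j\|^2\qquad(i<j\le n),\\
J(v)-J(u_n)&\ge\langle p_n,r_n-s\rangle.
\end{aligned}$$

The left-hand sides add up to zero and the middle terms on the right telescope. This gives (6). ∎

**Proposition 4.2.** *The estimates (3) hold for all $n\ge1$ and every source pair $(v,q)$.*

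*Proof.* For the first estimate, apply (6) to the pair $(u_n,p_n)$:

$$\sum_{j=i+1}^n\tau_j\|r_j\|^2\le\langle r_i,p_n-p_i\rangle=\sum_{j=i+1}^n\tau_j\langle r_i,r_j\rangle. \tag{7}$$

The case $i=n-1$ shows that $\|r_n\|\le\|r_{n-1}\|$ for all $n\ge2$. Consequently,

$$S_n:=\sum_{i=1}^n\tau_i^2\|r_i\|^2+2\sum_{1\le i<j\le n}\tau_i\tau_j\|r_j\|^2\ \ge\ t_n^2\|r_n\|^2. \tag{8}$$

Multiplying out the square of $p_n-p_0=\sum_{i=1}^n\tau_ir_i$ and using (7), we obtain

$$\|p_n-p_0\|^2=\sum_{i=1}^n\tau_i^2\|r_i\|^2+2\sum_{1\le i<j\le n}\tau_i\tau_j\langle r_i,r_j\rangle\ \ge\ S_n\ \ge\ t_n^2\|r_n\|^2 .$$

For the second estimate, take $i=n$ in (6), which gives $\langle r_n,p_n-q\rangle\le\langle s,p_n-q\rangle$. Therefore

$$\|p_n-q\|^2=\langle p_{n-1}-q+\tau_nr_n,\;p_n-q\rangle\le\big(\|p_{n-1}-q\|+\tau_n\|s\|\big)\|p_n-q\|.$$

Thus $\|p_n-q\|\le\|p_{n-1}-q\|+\tau_n\|s\|$ for every $n\ge1$, and summation completes the proof. ∎

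## 5. Convergence Analysis

Without a source condition, we insert a Tikhonov minimizer for the exact data into (3). The result is [8, Thm. 5.3], with the residual rate $\mathcal O(T_k^{-1/2})$ improved to $o(T_k^{-1/2})$.

**Theorem 5.1.** *Let Assumption 2.1 hold, and suppose that $T_k\to\infty$ and $\delta_k^2T_k\to0$. Then $\{U_k\}$ lies in some $\Lambda(c)$, and each of its weak cluster points is a $J$-minimizing solution. For every $J$-minimizing solution $u^\dagger$,*

$$J(U_k)\to J(u^\dagger),\qquad D_J^{K^*P_k}(u^\dagger,U_k)\to0,\qquad\|KU_k-g\|=o(T_k^{-1/2}).$$

*Proof.* For $t>0$ let $v_t$ minimize $J(u)+\frac t2\|Ku-g\|^2$, and denote the minimal value by $m(t)$. By Lemma 3.1, $v_t$ forms a source pair with $q_t=t(g-Kv_t)$.

The function $m$ is non-decreasing, and it is bounded above because $g$ is attainable. Testing the problem for $t/2$ with $v_t$ gives

$$\frac{\|q_t\|^2}{4t}=\frac t4\|Kv_t-g\|^2\le m(t)-m(t/2)\to0\qquad(t\to\infty).$$

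Now apply (3) to the pair $(v_t,q_t)$ with $t=T_k$:

$$T_k\|KU_k-g_k\|\le\|P_k-p_0\|\le2\|p_0\|+3\|q_{T_k}\|+T_k\delta_k=o(T_k^{1/2}).$$

Hence $\|P_k\|=o(T_k^{1/2})$ and $\|KU_k-g\|=o(T_k^{-1/2})$. In particular $\langle P_k,KU_k-g\rangle\to0$, and Lemma 3.2 yields the remaining assertions. ∎

## 6. Convergence Rates

We come to the main theorem, which is [8, Thm. 6.3].

**Theorem 6.1.** *Let Assumption 2.1 hold, and suppose that $\delta_k\to0$ and $T_k\to\infty$. Then the following are equivalent:*

*(i) Some $J$-minimizing solution satisfies the source condition, and $\sup_k\delta_kT_k<\infty$.*

*(ii) $\|KU_k-g\|=\mathcal O(T_k^{-1})$ and $\|P_k\|=\mathcal O(1)$.*

*If these conditions hold, then*

$$\boxed{\,D_J^{K^*p^\dagger}(U_k,u^\dagger)=\mathcal O(T_k^{-1})\,}$$

*for every $J$-minimizing solution $u^\dagger$ with source element $p^\dagger$. Moreover, each weak cluster point of $\{P_k\}$ is a source element and minimizes $G(\cdot,g)$.*

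*Proof.* Assume (i), and let $u^\dagger$ be a $J$-minimizing solution with source element $p^\dagger$. The numbers $M_k=\|p_0-p^\dagger\|+T_k\delta_k$ are bounded. By (3),

$$\|P_k-p^\dagger\|\le M_k\qquad\text{and}\qquad T_k\|KU_k-g\|\le\|P_k-p_0\|+T_k\delta_k\le2M_k,$$

which proves (ii). Inequality (4) for $(U_k,P_k)$ gives $J(U_k)-J(u^\dagger)\le\langle P_k,KU_k-g\rangle$, and hence

$$D_J^{K^*p^\dagger}(U_k,u^\dagger)\le\langle P_k-p^\dagger,KU_k-g\rangle\le2M_k^2/T_k. \tag{9}$$

Now assume (ii). The first estimate in (3) shows that

$$T_k\delta_k\le T_k\|KU_k-g\|+T_k\|KU_k-g_k\|\le T_k\|KU_k-g\|+\|P_k-p_0\|=\mathcal O(1).$$

Since $KU_k\to g$ and $\{P_k\}$ is bounded, Lemma 3.2 provides a $J$-minimizing solution $u^\dagger$ with $J(U_k)\to J(u^\dagger)$. Let $\hat p$ be any weak cluster point of $\{P_k\}$; one exists by boundedness. Passing to the limit along a subsequence in $J(w)\ge J(U_k)+\langle P_k,Kw-KU_k\rangle$, we find

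$$J(w)\ge J(u^\dagger)+\langle\hat p,Kw-g\rangle\qquad\text{for all }w\in H_1 .$$

So $\hat p$ is a source element for $u^\dagger$, and (i) holds.

By (2), the last inequality says that $G(\hat p,g)\le-J(u^\dagger)$. The choice $w=u^\dagger$ in (2) gives $G(p,g)\ge-J(u^\dagger)$ for every $p$. Thus $\hat p$ minimizes $G(\cdot,g)$. ∎

The proof above already gives error bounds with explicit constants. To obtain exactly the constants of [8, Thm. 6.2], we repeat the expansion of the square with $p^\dagger$ as base point. This step amounts to Güler's summation [10] written in primal variables. It is not needed for Theorems 5.1 and 6.1.

**Theorem 6.2.** *Let Assumption 2.1 hold and let $\|g^\delta-g\|\le\delta$. Let $u^\dagger$ be a $J$-minimizing solution with source element $p^\dagger$, and put $\rho=\|p^\dagger-p_0\|$. Then, for all $n\ge1$,*

$$\|Ku_n-g^\delta\|^2\le\frac{\rho^2}{t_n^2}+\delta^2,\qquad D_J^{K^*p^\dagger}(u_n,u^\dagger)\le\frac{2\rho^2+4\delta^2t_n^2}{t_n},\qquad\|p_n\|\le\|p^\dagger\|+\rho+t_n\delta .$$

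*Proof.* Put $d=\|p_n-p^\dagger\|$. By (3) we have $d\le\rho+t_n\delta$, which proves the third bound. Next, sum the identities

$$\|p^\dagger-p_{i-1}\|^2-\|p^\dagger-p_i\|^2=\tau_i^2\|r_i\|^2+2\tau_i\langle r_i,p^\dagger-p_i\rangle$$

over $i=1,\dots,n$, and estimate the inner products by (6) for the pair $(u^\dagger,p^\dagger)$. This gives $\rho^2-d^2\ge S_n-2t_n\delta d$. By (8),

$$t_n^2\|r_n\|^2\le\rho^2+2t_n\delta d-d^2\le\rho^2+t_n^2\delta^2=:R^2,$$

which is the first bound.

Both $d$ and $t_n\|Ku_n-g\|$ are now at most $R+t_n\delta$. As in (9), the Bregman distance is therefore at most

$$\frac{(R+t_n\delta)^2}{t_n}\le\frac{2R^2+2t_n^2\delta^2}{t_n}=\frac{2\rho^2+4\delta^2t_n^2}{t_n}.\qquad∎$$

**Remark 6.3.** In [8, (38)] the first bound is printed with $g$ in place of $g^\delta$. This is a misprint: the version proved there, in [8, (42)], is the one above. The printed version fails for $H_1=H_2=\mathbb R$, $K=\mathrm{Id}$, $J=0$, $g=0$ and $g^\delta=\delta=p_0=\tau_1=1$. Indeed, here $p^\dagger=0$ and $u_1=2$, so that $|Ku_1-g|^2=4$, whereas the bound equals $2$.

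## 7. Conclusion

Under Assumption 2.1, the convergence theorem and the rates theorem of [8] follow from the two estimates (3), the triangle inequality and weak compactness. The estimates in turn follow from the definition of the subgradient.

The argument makes no use of the duality lemma, the proximal point characterization, Güler's inequality or the Karush-Kuhn-Tucker theorem [8, Lem. 4.1 and Props. 4.2, 5.1, 6.1]. It also avoids the preliminary residual bound [8, Cor. 5.2], which is finite only if $J^*(K^*p_0)<\infty$. The proofs given here apply to every initial multiplier and to all positive step sizes.
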